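\documentclass[12pt,letterpaper,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[mathscr]{eucal}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Rr}{\mathscr{R}}
\newcommand{\Lb}{\mathscr{L}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}
\title{Multiplicative Bounds on the Minimal Average Data Rate for Gaussian SISO Control, with the Sharp Factor $\pi\ln2$ for First-Order Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers Gaussian LTI plants with one control input and one sensor output, controlled over a noiseless digital channel. Silva, Derpich, {\O}stergaard and Encina bounded from below the average data rate needed for a given steady-state variance, and attained that bound within about $1.254$ bits per sample. We ask how far this guarantee can be improved at low rates. Our coders share side information, their words are prefix-free given what the decoder knows, and they may stay silent when the decoder expects silence. We show that $4\ln2\approx2.773$ times the lower bound always suffices, and that no factor below $\pi\ln2\approx2.178$ does. For fully observed first-order plants with the state variance as cost, the best factor is exactly $\pi\ln2$. For stable plants of any order, a fraction $f\le 8/(3\pi)\approx0.849$ of the variance reduction promised by the lower bound can be obtained at $f\pi\ln2$ times that bound, and this factor is also sharp. A numerical example compares the new and old bounds.
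\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the number of bits that must cross a digital channel, on average, for a linear time-invariant (LTI) plant to meet a quadratic performance specification. Our main interest is in the case where that number is much smaller than one per sample. This is the usual situation when a plant is sampled fast relative to its dynamics.

The rate needed for mean-square stability is known exactly \cite{naieva}. For performance, the standard lower bounds come from sequential rate-distortion theory and directed information \cite{tasami,taesmi,koshas}. Silva, Derpich, {\O}stergaard and Encina \cite{silva} treated Gaussian plants of arbitrary order with a scalar control input and a scalar sensor output. Their lower bound, which we call $\Lb(D)$, is a function of the least signal-to-noise ratio (SNR) at which an LTI loop attains the variance $D$. They also showed that an entropy-coded dithered quantizer attains $D$ with at most about $1.254$ bits per sample more than $\Lb(D)$.

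Later guarantees are also additive. For multivariable plants, the gap in \cite{tanaka16} is about $1+0.755\,r$ bits, where $r$ is the rank of the optimal virtual sensor. Lattice quantizers without dither are analyzed in \cite{koshas}, and time-invariant dictionaries in \cite{cuvelier}. The recent paper \cite{atay} covers nonlinear plants, with a gap that is logarithmic in the lower bound and exceeds $3.7$ bits. None of these bounds on the expected word length tends to zero with the lower bound. Measured in bits per second, they diverge as the sampling period shrinks.

Low rates have been studied under other ways of counting. If rate means entropy, scalar quantization of a memoryless Gaussian source is asymptotically optimal at low rate \cite{marco}. If transmission times carry information free of charge, the directed information bound no longer applies in its usual form \cite{guo,neuro}. Here every bit is counted and timing carries no information.

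Let $\Rr(D)$ be the minimal average data rate when the coders share side information and use conditionally prefix-free words, the empty word included (see Section~\ref{sec:setup}). We study the ratio $\Rr(D)/\Lb(D)$.

Our first contribution is a lower bound on $\Rr(D)$ for stable, fully observed first-order plants with the state variance as cost. It holds for all causal coders, and its ratio to $\Lb(D)$ tends to $\pi\ln2$ as $D$ approaches the open-loop variance. Our second contribution is the bound $\Rr(D)\le4\ln2\,\Lb(D)$ for Gaussian single-input single-output (SISO) plants of any order, stable or not. Our third contribution is to attain the factor $\pi\ln2$ in two cases. For the first-order plants above, and for their marginally stable and unstable counterparts, it suffices at every $D$. For stable SISO plants of any order, it suffices proportionally, for any fraction up to $8/(3\pi)$ of the variance reduction. To our knowledge, no plant-independent multiplicative guarantee was known before. We do not determine the best factor for full performance over plants of all orders; our results place it in $[\pi\ln2,\,4\ln2]$.

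Our schemes borrow several ideas. Transmitting at random times is suggested by the second-order equivalence between erasures and SNR constraints \cite{silpul}. The factor $2/\pi$ for the sign of an innovation appears in \cite{soi}, under a Gaussian approximation of the posterior. Log-concavity of the exact posterior is used for scalar plants in \cite{khina}. Mapping a residual back to a Gaussian variable is reminiscent of posterior matching \cite{shayevitz}. The ingredients that we believe to be new are the bit-by-bit argument of Theorem~\ref{th:lower}, the choice of half-space in Lemma~\ref{lem:cut}, and the coupling of Lemma~\ref{lem:coupling}.

Section~\ref{sec:setup} states the problem. Sections~\ref{sec:lower} and~\ref{sec:upper} derive the lower bound and the general upper bound, and Section~\ref{sec:sharp} gives the two sharp results. Section~\ref{sec:example} contains an example and Section~\ref{sec:concl} concludes.

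\emph{Notation:} Rates are in bits per sample. We write $x^k$ for the samples of $x$ up to index $k$, and $t^+$ for $\max\{t,0\}$. The standard Gaussian density and upper tail are $\varphi$ and $\bar\Phi$. The steady-state variance of $x$ (the trace of its covariance) is $\sigma_x^2$.

\section{Problem Setup}\label{sec:setup}
The plant has control input $u$, disturbance $d$, sensor output $y$ and performance output $e$, related by
\[
\begin{bmatrix}e\\y\end{bmatrix}=\begin{bmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{bmatrix}\begin{bmatrix}d\\u\end{bmatrix}.
\]

\begin{assumption}\label{as:plant}
The plant is a proper finite-dimensional LTI system, stabilizable from $u$ and detectable from $y$. Both $u$ and $y$ are scalar, and $P_{22}$ is strictly proper. The disturbance is zero-mean white Gaussian noise with identity covariance. The initial state $x_o$ is Gaussian, has a positive definite covariance, and is independent of $d$.
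\end{assumption}

At time $k$ the encoder sends a binary word $y_c(k)=\mathscr E_k(y^k,S^k)$ without error or delay. The decoder then applies $u(k)=\mathscr D_k(y_c^k,S^k)$.

\begin{assumption}\label{as:code}
The maps $\mathscr E_k$ and $\mathscr D_k$ are measurable. The side information $S$ is available at both ends and is independent of $(x_o,d)$. The word $y_c(k)$ belongs to a prefix-free dictionary that is determined by $(y_c^{k-1},S^k)$.
\end{assumption}

\begin{remark}
This is Prefix Constraint 1 of \cite{cuvelier}. The problem statement in \cite{silva} names a single dictionary, but the coder built there uses one dictionary per dither value, as Assumption~\ref{as:code} allows. A prefix-free dictionary that contains the empty word contains nothing else. Hence the encoder can be silent only when the decoder knows that it will be. If silence were forbidden, every rate would be at least one bit and no multiplicative upper bound could hold. We omit the decoder invertibility condition, which is observed in \cite[Sec.~II]{silva} to entail no loss of generality.
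\end{remark}

\begin{definition}
The loop is asymptotically wide-sense stationary (AWSS) if the plant state, $y$, $u$ and $d$ have finite second moments, and their means and joint covariances at each fixed lag converge as $k\to\infty$.
\end{definition}

Let $R(k)$ be the expected length of $y_c(k)$, and let $\Rr\triangleq\limsup_K\frac1K\sum_{k<K}R(k)$. Let $D_{\inf}$ be the infimal value of $\sigma_e^2$ without communication constraints. For $D>D_{\inf}$, we define $\Rr(D)$ as the infimum of $\Rr$ over all coders that satisfy Assumption~\ref{as:code}, make the loop AWSS, and achieve $\sigma_e^2\le D$.

The auxiliary loop of \cite{silva} replaces the coder by
\begin{equation}\label{eq:aux}
u=Fw,\qquad w=v+q,\qquad v=z^{-1}L_ww+L_yy .
\end{equation}
Here $F,L_w,L_y$ are proper LTI filters with zero initial states, and $q$ is white Gaussian noise of variance $\sigma_q^2>0$, independent of $(x_o,d)$. Let $\gamma'(D)$ be the infimum of the SNR $\sigma_v^2/\sigma_q^2$ over all internally stable such loops with $\sigma_e^2\le D$, and put
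\[
\Lb(D)\triangleq\tfrac12\log_2\big(1+\gamma'(D)\big).
\]
The result of \cite{silva} is
\begin{equation}\label{eq:old}
\Lb(D)\le\Rr(D)<\Lb(D)+1+\tfrac12\log_2\tfrac{2\pi e}{12}.
\end{equation}
(See \cite{cuvelierlb} for a corrected proof, in the presence of side information, of the directed information inequality behind the left-hand side.) Our proofs do not use \eqref{eq:old}.

By the \emph{first-order plant} with pole $a\ne0$ we mean
\begin{equation}\label{eq:first}
x(k+1)=ax(k)+u(k)+d(k),\qquad y=e=x .
\end{equation}
For this plant $D_{\inf}=1$ and
\begin{equation}\label{eq:gamma}
\gamma'(D)=\Big(\frac{a^2D}{D-1}-1\Big)^+ .
\end{equation}
This formula is classical \cite{tasami,koshas}; Appendix~\ref{ap:snr} recalls the proof. For a stable plant of any order, $D_0\triangleq\|P_{11}\|_2^2$ denotes the open-loop variance of $e$. For \eqref{eq:first}, $D_0=1/(1-a^2)$.

\section{A Lower Bound on $\Rr(D)$}\label{sec:lower}
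This section shows that, for a stable first-order plant, one bit removes on average at most $(2/\pi)D_0$ from the error variance. An individual bit can remove more, because earlier bits may have been spent on making the posterior bimodal. The next lemma limits what such preparation can achieve. Throughout the section, $\lambda\triangleq2/\pi$.

\begin{lemma}\label{lem:onebit}
Let $X=Y+W$, where $Y$ has finite variance and $W$ is an independent zero-mean Gaussian variable of variance $g\in[0,1]$. For any binary random variable $s$,
\[
\E\min\{\Var(X|s),\lambda\}\ge(1-\lambda)g .
\]
\end{lemma}

\begin{IEEEproof}
Let $m_0,m_1$ be the conditional means of $X$. If both conditional variances are at least $\lambda$, the left-hand side is $\lambda>1-\lambda$.

If both are below $\lambda$, the left-hand side is at least $\E\min_i(X-m_i)^2$. Condition on $Y$. The best two-level quantizer of $W$ has distortion $(1-\lambda)g$ \cite{max}, and the claim follows.

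If only one is below $\lambda$, say for $s=0$, the left-hand side is at least
\[
\E\min\{(X-m_0)^2,\lambda\}\ge\E\min\{W^2,\lambda\}\ge g\,\E\min\{Z^2,\lambda\},
\]
where $Z$ is standard Gaussian. The first inequality holds because, among intervals of a given length, the centered one has the largest Gaussian mass. Finally,
\[
\E\min\{Z^2,\lambda\}=1-2\sqrt\lambda\,\varphi(\sqrt\lambda)-2(1-\lambda)\bar\Phi(\sqrt\lambda)>0.38>1-\lambda .
\]
\end{IEEEproof}

\begin{theorem}\label{th:lower}
Consider the plant \eqref{eq:first} with $0<|a|<1$, under Assumptions~\ref{as:plant} and~\ref{as:code}. If $D\in(1,D_0)$, then
\begin{equation}\label{eq:lower}
\Rr(D)\ \ge\ \frac\pi2\,\frac{D_0-D}{a^2D_0^2}\ \ge\ \frac{D-1}{D_0-1}\,\pi\ln2\;\Lb(D).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Take a coder with $\sigma_e^2\le D$ and fix a realization of the whole sequence $S$. The coder becomes deterministic, and the law of $(x_o,d)$ is unchanged. Let $\zeta$ be the uncontrolled state divided by $\sqrt{D_0}$, so that
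\[
\zeta(k+1)=a\zeta(k)+\sqrt{1-a^2}\,d(k).
\]

Concatenate the words into a string of bits $s_1,s_2,\dots$. Let $k_n$ be the time at which $s_n$ is sent, with $k_0=0$ and with $k_n=\infty$ if there is no $n$th bit. By the prefix condition, $k_n$ is a function of $s^{n-1}$. Put $V_0=\Var\zeta(0)$ and, when $k_n<\infty$,
\[
V_n=\Var\big(\zeta(k_n)\,|\,s^n\big),\qquad G_n=\Var\big(\E[\zeta(k_n)|s^n]\,\big|\,s^{n-1}\big).
\]

Condition on a value of $s^{n-1}$ for which $k_n<\infty$, and write $b=a^{k_n-k_{n-1}}$. The conditioning event depends only on $x_o$ and on disturbances before time $k_{n-1}$. Hence $\zeta(k_n)=b\,\zeta(k_{n-1})+W$, where $W$ is Gaussian with variance $1-b^2$ and independent of $\zeta(k_{n-1})$. The law of total variance and Lemma~\ref{lem:onebit} give
\begin{align*}
G_n+\E[(V_n-\lambda)^+|s^{n-1}]
&=b^2V_{n-1}+1-b^2-\E[\min\{V_n,\lambda\}|s^{n-1}]\\
&\le b^2V_{n-1}+(1-b^2)\lambda\\
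&\le\lambda+(V_{n-1}-\lambda)^+ .
\end{align*}
Multiply by the indicator of $\{k_n<K\}$. This event is determined by $s^{n-1}$ and is contained in $\{k_{n-1}<K\}$. After taking expectations and summing over $n$, the terms in $V$ telescope, and
\begin{equation}\label{eq:gains}
\E\sum_{n:\,k_n<K}G_n\le\lambda\sum_{k<K}R(k)+V_0 .
\end{equation}

Let $\Pi_k=\E\Var(\zeta(k)|y_c^{k-1})$. As the bits of $y_c(k)$ arrive, the conditional mean of $\zeta(k)$ is an $L^2$-bounded martingale. The whole word therefore lowers the mean-square error by $\Delta_k=\E\sum_{n:\,k_n=k}G_n$, and
\[
\Pi_{k+1}=a^2(\Pi_k-\Delta_k)+1-a^2 .
\]
Sum over $k<K$, and use \eqref{eq:gains} and $\Pi_K\le1+V_0$, to obtain
\[
(1-a^2)\sum_{k<K}(1-\Pi_k)\le a^2\lambda\sum_{k<K}R(k)+1+2V_0 .
\]

Now average over $S$. Since $x(k)-\sqrt{D_0}\,\zeta(k)$ is a function of $(y_c^{k-1},S)$, the variance of $x(k)$ is at least $D_0$ times the average of $\Pi_k$. Dividing by $K$ and letting $K\to\infty$ gives $(1-a^2)(1-D/D_0)\le a^2\lambda\Rr$. This is the first inequality in \eqref{eq:lower}.

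For the second, \eqref{eq:gamma} and $D_0-1=a^2D_0$ give
\[
\frac{D_0-D}{a^2D_0^2}=\frac{D-1}{D_0-1}\,\gamma'(D),
\]
and $\gamma'(D)\ge\ln(1+\gamma'(D))=2\ln2\,\Lb(D)$.
\end{IEEEproof}

Theorem~\ref{th:lower} shows that no coding scheme, however complex, can guarantee a rate of $\rho\,\Lb(D)$ for all $D$ with $\rho<\pi\ln2$. The constant does not depend on the pole, so it persists under arbitrarily fast sampling.

\section{An Upper Bound on $\Rr(D)$}\label{sec:upper}
This section shows that the ratio $\Rr(D)/\Lb(D)$ is bounded over all plants satisfying Assumption~\ref{as:plant}. We reproduce the second-order statistics of the loop \eqref{eq:aux} by sending single bits at random times.

We use the following facts on log-concave densities \cite[Sec.~5]{lovvem}. Their marginals, convolutions, tail functions and restrictions to half-spaces are log-concave. A scalar variable with such a density exceeds its mean with probability in $[1/e,1-1/e]$ (Gr\"unbaum's inequality).

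For a zero-mean scalar $X$ with a density and with $\vartheta=\Pr\{X>0\}$, define
\[
G(X)\triangleq\Var\big(\E[X|\sgn X]\big)=\frac{(\E|X|)^2}{4\vartheta(1-\vartheta)} .
\]

\begin{lemma}\label{lem:sign}
If $X$ has zero mean and a log-concave density, then $G(X)\ge\frac12\E X^2$.
\end{lemma}

\begin{IEEEproof}
The argument is standard in reliability theory. The function $J(t)=\Pr\{X>t\,|\,X>0\}$ is log-concave with $J(0)=1$. Thus $J(t+t')\le J(t)J(t')$ for $t,t'\ge0$. Integrating over $t$ and $t'$ gives
\[
\E[X^2|X>0]\le2\big(\E[X|X>0]\big)^2=\frac{(\E|X|)^2}{2\vartheta^2}.
\]
The same holds for $-X$ with $1-\vartheta$ in place of $\vartheta$. Hence $\E X^2\le(\E|X|)^2/(2\vartheta(1-\vartheta))$.
\end{IEEEproof}

For a non-Gaussian vector $\xi$, the sign of $c^T\xi$ need not be correlated with $\xi$ in the same direction as $c^T\xi$ itself. Tilting the half-space corrects this.

\begin{lemma}\label{lem:cut}
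Let $\xi\in\R^n$ have a log-concave density with mean $\mu$ and covariance $Q$, and let $c\ne0$. There is a function $t(\xi)$, constant on a half-space and on its complement, such that
\[
\E t=0,\qquad\E[(\xi-\mu)t]=Qc,\qquad\E t^2\le2c^TQc .
\]
\end{lemma}

\begin{IEEEproof}
The function $\theta\mapsto\E|\theta^T(\xi-\mu)|$ is a norm, and it is differentiable away from zero because hyperplanes have probability zero. Let $\theta$ minimize it subject to $\theta^TQc=1$. Put $X=\theta^T(\xi-\mu)$ and $s=\sgn X$.

At the minimum, the gradient $\E[(\xi-\mu)s]$ is a multiple of $Qc$. Multiplying by $\theta^T$ shows that the multiple is $\E|X|$. Thus $t=(s-\E s)/\E|X|$ has the first two properties. By Lemma~\ref{lem:sign} and the Cauchy--Schwarz inequality,
\[
\E t^2=\frac1{G(X)}\le\frac2{\theta^TQ\theta}\le2c^TQc .
\]
\end{IEEEproof}

We next rewrite \eqref{eq:aux} as a sequence of weak observations of an uncontrolled source.

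\begin{lemma}\label{lem:open}
Under Assumption~\ref{as:plant}, fix an internally stable loop \eqref{eq:aux} with SNR $\gamma$. There exist an integer $m$, a sequence $\xi$ of independent standard Gaussian variables that are affine in $(x_o,d)$, and vectors $c_0,c_1,\dots$ with the following properties. Write $I_k=\{km,\dots,km+m-1\}$ and
\[
o_i=c_i^T\xi+n_i,\qquad\gamma_i=\Var(c_i^T\xi\,|\,o_0,\dots,o_{i-1}),
\]
where the $n_i$ are independent standard Gaussian variables, independent of $(x_o,d)$.
\begin{enumerate}
\item For $i\in I_k$, the vector $c_i$ involves finitely many entries of $\xi$, and the encoder can compute them at time $k$.
\item The loop can be realized with $u(k)=\mathscr U_k(o_0,\dots,o_{km+m-1})$ for fixed affine maps $\mathscr U_k$.
\item We have $\gamma_i\le1$ for all $i$, and $\limsup_k\sum_{i\in I_k}\gamma_i/(1+\gamma_i)\le\ln(1+\gamma)$.
\end{enumerate}
\end{lemma}

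\begin{IEEEproof}
Rescale $F$ and $L_y$ so that $\sigma_q^2=1$. Let $y_o=y-P_{22}u$ be the uncontrolled output. Any encoder can compute it, because it knows the past control inputs. Let $\xi$ list the nonzero innovations of $y_o$, normalized. Then $(L_yy_o)(k)=\bar v(k)+c(k)^T\xi$, with $\bar v(k)$ and $c(k)$ deterministic.

With the strictly proper filter $M=z^{-1}L_w+L_yP_{22}F$, the loop reads $(1-M)w=L_yy_o+q$. Thus $w^k$ and the variables $c(j)^T\xi+q(j)$, $j\le k$, are affine functions of each other. Choose $m\ge\sup_k\Var v(k)$. Set $c_i=c(k)/\sqrt m$ for $i\in I_k$, and $q(k)=\sum_{i\in I_k}n_i/\sqrt m$. Then $c(k)^T\xi+q(k)=\sum_{i\in I_k}o_i/\sqrt m$, which proves 1) and 2).

These sums are sufficient statistics for $\xi$. With $\bar\gamma_k=\Var(v(k)|w^{k-1})\le\Var v(k)$, we therefore have
\[
\gamma_{km+j}=\frac{\bar\gamma_k}{m+j\bar\gamma_k}\le1\quad(0\le j<m),\qquad\prod_{i\in I_k}(1+\gamma_i)=1+\bar\gamma_k .
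\]
Claim 3) follows from $t/(1+t)\le\ln(1+t)$ and $\Var v(k)\to\gamma$.
\end{IEEEproof}

\begin{definition}
A sequence $\tilde o_i$ of functions of $(\xi,S)$ is a \emph{second-order copy} of $o$ if the variables $\tilde n_i=\tilde o_i-c_i^T\xi$ have zero mean and unit variance, and are uncorrelated with each other and with $\xi$.
\end{definition}

The conditional mean of $(x_o,d)$ given $(\xi,S)$ is affine in $\xi$. Hence, for a second-order copy, $(x_o,d,\tilde o)$ and $(x_o,d,o)$ have the same first and second moments.

\begin{theorem}\label{th:upper}
Suppose that Assumptions~\ref{as:plant} and~\ref{as:code} hold. If $D>D_{\inf}$, then
\[
\Rr(D)\le4\ln2\;\Lb(D).
\]
\end{theorem}

\begin{IEEEproof}
Fix an internally stable loop \eqref{eq:aux} with SNR $\gamma$ and $\sigma_e^2\le D$, and apply Lemma~\ref{lem:open}. The side information consists of standard Gaussian variables $\nu_i$ and Bernoulli variables $B_i$ with mean $p_i=2\gamma_i/(1+\gamma_i)\le1$, all independent. Step $i\in I_k$ is carried out at time $k$. We construct a second-order copy by induction on $i$.

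If $\gamma_i=0$, then $c_i=0$; we send nothing and put $\tilde o_i=\nu_i$. Otherwise, let $\mathcal F_i$ be generated by $B_j$, $\nu_j$ and the bits of the steps $j<i$. Each of those bits tells on which side of a hyperplane $\xi$ lies. Given $\mathcal F_i$, the entries of $\xi$ available at time $k$ thus have a Gaussian density restricted to a polyhedron, which is log-concave. Let $\mu_i$ and $Q_i$ be its mean and covariance, and let $t_i$ be given by Lemma~\ref{lem:cut} with $c=c_i$. If $B_i=1$, the encoder sends the one bit that determines $t_i$. The decoder forms
\[
\tilde o_i=c_i^T\mu_i+\frac{B_i}{p_i}\,t_i+\beta_i\nu_i ,
\]
where $\beta_i$ is a constant to be chosen.

By Lemma~\ref{lem:cut}, conditionally on $\mathcal F_i$,
\[
\tilde n_i=\frac{B_i}{p_i}\,t_i-c_i^T(\xi-\mu_i)+\beta_i\nu_i
\]
is orthogonal to every affine function of $\xi$. Given $\mathcal F_i$, each earlier $\tilde n_j$ is such a function. So $\tilde n_i$ has zero mean and is uncorrelated with $\xi$ and with the earlier $\tilde n_j$. Moreover,
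\[
\E\tilde n_i^2-\beta_i^2=\frac{\E t_i^2}{p_i}-\E[c_i^TQ_ic_i]\le\Big(\frac2{p_i}-1\Big)\E[c_i^TQ_ic_i]=\frac{\E[c_i^TQ_ic_i]}{\gamma_i}\le1 .
\]
For the last step, note that the conditional mean given $\mathcal F_i$ estimates $c_i^T\xi$ at least as well as the best linear function of $\tilde o_0,\dots,\tilde o_{i-1}$. By the induction hypothesis, that function has mean-square error $\gamma_i$. We can therefore choose $\beta_i$ so that $\E\tilde n_i^2=1$, which completes the induction.

The decoder applies $u(k)=\mathscr U_k(\tilde o_0,\dots,\tilde o_{km+m-1})$. All plant signals then have the same first and second moments as in \eqref{eq:aux}. Thus the loop is AWSS and $\sigma_e^2\le D$.

The word sent at time $k$ has length $\sum_{i\in I_k}B_i$. The decoder knows this length, so Assumption~\ref{as:code} holds. By Lemma~\ref{lem:open}, $\Rr\le2\ln(1+\gamma)$. Letting $\gamma$ decrease to $\gamma'(D)$ proves the claim.
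\end{IEEEproof}

Theorem~\ref{th:upper} improves on \eqref{eq:old} whenever $\Lb(D)<0.7$ bits. Together with the left-hand side of \eqref{eq:old}, it determines the required number of bits per second within a factor that depends on neither the plant nor the sampling period. The scheme tracks a posterior of growing dimension, so the theorem should be read as an existence result.

\section{Attaining the Factor $\pi\ln2$}\label{sec:sharp}
The constants of Theorems~\ref{th:lower} and~\ref{th:upper} differ by the factor $4/\pi$. A sign captures $2/\pi$ of the variance of a Gaussian variable, whereas Lemma~\ref{lem:sign} guarantees only $1/2$. This section removes the difference in two cases.

\subsection{Stable plants of any order}
Our first approach keeps every quantized variable exactly Gaussian. It rests on the following coupling.

\begin{lemma}\label{lem:coupling}
There is a pair $(Z,Z')$ of standard Gaussian variables such that $Z'$ is independent of $\sgn Z$ and $\E[Z|Z']=Z'/2$.
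\end{lemma}

\begin{IEEEproof}
Define $H:\R\to(0,\infty)$ by $\bar\Phi(H(t))=\bar\Phi(t)/2$. This map sends the standard Gaussian law to the half-normal law. Let $Y$ be standard Gaussian, let $s$ be an independent fair sign, and put $Z=sH(sY)$. Then $Z$ is standard Gaussian, $\sgn Z=s$, and $\E[Z|Y]=\psi(Y)/2$, where $\psi(t)=H(t)-H(-t)$ is odd.

For $t>0$, the intervals $[t,H(t)]$ and $[0,H(-t)]$ both have Gaussian mass $\bar\Phi(t)/2$. Since $\varphi$ decreases on $[0,\infty)$, the first is at least as long as the second. Thus $\psi(t)\ge t$.

We can therefore draw a sign $\varepsilon$, with $(\varepsilon,Y)$ independent of $s$, such that $\E[\varepsilon|Y]=|Y|/\psi(|Y|)$. Put $Z'=\varepsilon Y$. Given $|Y|$, the sign of $Z'$ is fair and independent of $\varepsilon$. Hence $Z'$ is standard Gaussian and independent of $s$, and
\[
\E[Z|Z']=\tfrac12\psi(Z')\,\E[\varepsilon|Z']=\tfrac12Z' .
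\]
\end{IEEEproof}

\begin{theorem}\label{th:stable}
Suppose that Assumptions~\ref{as:plant} and~\ref{as:code} hold and that the plant is stable. If $D\in(D_{\inf},D_0)$ and $0<f\le8/(3\pi)$, then
\begin{equation}\label{eq:fraction}
\Rr\big(D_0-f(D_0-D)\big)\le f\,\pi\ln2\;\Lb(D).
\end{equation}
For no such $f$ can $\pi\ln2$ be replaced by a smaller constant valid for all stable plants and all $D$.
\end{theorem}

\begin{IEEEproof}
Fix an internally stable loop \eqref{eq:aux} with SNR $\gamma$ and $\sigma_e^2\le D$, and apply Lemma~\ref{lem:open}. Let $\nu_i$ be standard Gaussian, and let $B_i$ and $B_i'$ be Bernoulli with means $p_i=\frac43\gamma_i/(1+\gamma_i)$ and $3\pi f/8$. All of these are independent and part of $S$. The encoder will compute a second-order copy, of which the decoder recovers a fixed share. Steps with $\gamma_i=0$ use only $\nu_i$, as in Theorem~\ref{th:upper}, and are omitted below.

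\emph{The encoder.} Condition on the sequence $B$ and start from $\epsilon_0=\xi$. Suppose that $\epsilon_i$ is zero-mean Gaussian, with a positive definite covariance $Q_i$ that depends only on $B_j$, $j<i$. Put
\[
\sigma_i^2=c_i^TQ_ic_i,\qquad Z_i=c_i^T\epsilon_i/\sigma_i,\qquad\phi_i=Q_ic_i/\sigma_i .
\]
Using fresh randomness, draw $Z_i'$ from the conditional law given $Z_i$ in Lemma~\ref{lem:coupling}. Then set
\[
\tau_i=B_i\big(Z_i-\tfrac12Z_i'\big),\qquad
\hat\tau_i=B_iB_i'\sqrt{2/\pi}\,\sgn Z_i,\qquad
\epsilon_{i+1}=\epsilon_i-\phi_i\tau_i .
\]
These operations involve only entries of $\xi$ that are already available. The encoder sends $\sgn Z_i$ when $B_iB_i'=1$, so the decoder knows $\hat\tau_i$.

If $B_i=1$, then $\epsilon_{i+1}=(\epsilon_i-\phi_iZ_i)+\frac12\phi_iZ_i'$, and the first term is independent of $(Z_i,Z_i')$. Hence $\epsilon_{i+1}$ is again Gaussian, with covariance $Q_i-\frac34\phi_i\phi_i^T\succeq\frac14Q_i$. Lemma~\ref{lem:coupling} also gives
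\[
\E[\tau_i|\epsilon_{i+1}]=\E[\hat\tau_i|\epsilon_{i+1}]=0 .
\]
All later steps depend only on $\epsilon_{i+1}$ and on fresh randomness. So $\tau_i$ and $\hat\tau_i$ have zero mean and are orthogonal to $\epsilon_j$, $\tau_j$ and $\hat\tau_j$ for $j>i$. Using $\xi=\epsilon_i+\sum_{j<i}\phi_j\tau_j$ and $\E Z_iZ_i'=1/2$, we obtain
\begin{equation}\label{eq:moments}
\begin{aligned}
\E[\tau_i\tau_j|B]&=\tfrac34B_i\delta_{ij},&\qquad\E[\xi\tau_i|B]&=\tfrac34B_i\phi_i,\\
\E[\hat\tau_i\hat\tau_j|B]&=\tfrac34fB_i\delta_{ij},&\E[\xi\hat\tau_i|B]&=\tfrac34fB_i\phi_i .
\end{aligned}
\end{equation}

\emph{The second-order copy.} Define
\begin{equation}\label{eq:virtual}
\tilde o_i=c_i^T\sum_{j<i}\phi_j\tau_j+\frac{4\sigma_i}{3p_i}\,\tau_i+\beta_i\nu_i ,
\end{equation}
so that $\tilde n_i=\frac{4\sigma_i}{3p_i}\tau_i-\sigma_iZ_i+\beta_i\nu_i$. Condition now only on $B_j$, $j<i$. Then $\tilde n_i$ has zero mean and is orthogonal to $\tau_j$ and $\nu_j$ for $j<i$. It is also orthogonal to $\epsilon_i$, because $\E[\epsilon_i\tau_i]=\frac34p_i\phi_i$ and $\E[\epsilon_iZ_i]=\phi_i$. It is therefore orthogonal to $\xi$ and to the earlier $\tilde n_j$.

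Under the same conditioning, $\sigma_i^2$ is the mean-square error in projecting $c_i^T\xi$ on the span of the earlier $\tau_j$ and $\nu_j$. That span contains the earlier $\tilde o_j$. By induction, as in Theorem~\ref{th:upper}, $\E\sigma_i^2\le\gamma_i$. Hence
\[
\E\tilde n_i^2-\beta_i^2=\Big(\frac4{3p_i}-1\Big)\E\sigma_i^2=\frac{\E\sigma_i^2}{\gamma_i}\le1 ,
\]
and constants $\beta_i$ can be chosen to make $\tilde o$ a second-order copy.

\emph{The decoder.} Let $\hat o_i$ be the right-hand side of \eqref{eq:virtual} with $\hat\tau$ in place of $\tau$ and $\sqrt f\,\nu$ in place of $\nu$. The coefficients depend only on $B$, so the decoder can compute $\hat o_i$. It applies $u(k)=\mathscr U_k(\hat o_0,\dots,\hat o_{km+m-1})$.

By \eqref{eq:moments}, $\hat o$ has zero mean, $\E\hat o_i\hat o_j=f\,\E o_io_j$ and $\E\xi\hat o_i=f\,\E\xi o_i$. Consequently
\[
\operatorname{Cov}(x_o,d,\hat o)=f\operatorname{Cov}(x_o,d,o)+(1-f)\operatorname{Cov}(x_o,d,0).
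\]
The plant signals are affine in $(x_o,d,\hat o)$. Their means are thus those of \eqref{eq:aux}. Each of their covariances is $f$ times its value in \eqref{eq:aux} plus $1-f$ times its open-loop value. Since the plant is stable, the loop is AWSS and $\sigma_e^2\le fD+(1-f)D_0$.

The word lengths are known from $S$, and Lemma~\ref{lem:open} gives
\[
\Rr\le\frac{3\pi f}8\cdot\frac43\ln(1+\gamma)=\frac\pi2f\ln(1+\gamma).
\]
Letting $\gamma$ decrease to $\gamma'(D)$ proves \eqref{eq:fraction}.

\emph{Sharpness.} For a stable plant \eqref{eq:first}, Theorem~\ref{th:lower} bounds the left-hand side of \eqref{eq:fraction} from below by
\[
f\,\frac\pi2\,\frac{D_0-D}{a^2D_0^2}\ge\frac{D-1}{D_0-1}\,f\,\pi\ln2\,\Lb(D).
\]
Now let $D\uparrow D_0$.
\end{IEEEproof}

The choice $f=1/(\pi\ln2)$ has a simple reading. For a stable plant, the rate $\Lb(D)$ always buys the fraction $1/(\pi\ln2)\approx45.9\%$ of the variance reduction $D_0-D$, and no larger fraction can be guaranteed.

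\subsection{First-order plants}
The scheme above never corrects the differences $\tau_i-\hat\tau_i$. This is why it needs a stable plant and stops short of $f=1$. For first-order plants we instead accept a non-Gaussian posterior, and make up for it by spacing the bits almost evenly. We need one refinement of Lemma~\ref{lem:sign}.

\begin{lemma}\label{lem:mixed}
Let $Y$ have zero mean and a log-concave density, and let $W$ be an independent zero-mean Gaussian variable of variance $g>0$. Then
\[
G(Y+W)\ge\frac2\pi\big(g+0.465\,\E Y^2\big).
\]
\end{lemma}

\begin{IEEEproof}
Let $\chi(t)=\E|t+W|$. Its derivative is concave on $[0,\infty)$ and vanishes at zero, so $\chi'(t)/t$ decreases. Thus $\chi$ is a concave function of $t^2$. For an independent standard Gaussian $Z$, Jensen's inequality gives
\[
\chi(t)\ge\E\chi(tZ)=\sqrt{\tfrac2\pi(g+t^2)} .
\]
The right-hand side is convex in $|t|$, so
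\[
G(Y+W)\ge(\E|Y+W|)^2\ge\tfrac2\pi\big(g+(\E|Y|)^2\big).
\]
By Lemma~\ref{lem:sign} and Gr\"unbaum's inequality, $(\E|Y|)^2\ge\frac2e(1-\frac1e)\E Y^2\ge0.465\,\E Y^2$.
\end{IEEEproof}

\begin{theorem}\label{th:first}
Consider the plant \eqref{eq:first} with any $a\ne0$, under Assumptions~\ref{as:plant} and~\ref{as:code}. If $D>1$, then
\[
\Rr(D)\le\pi\ln2\;\Lb(D).
\]
\end{theorem}

\begin{IEEEproof}
If $\gamma'(D)=0$, the open loop meets the constraint. Otherwise put $\ell=\ln(1+\gamma'(D))$ and $p=\pi\ell/2$, which is the claimed rate. By \eqref{eq:gamma}, $a^2<e^\ell$ and $D=1/(1-a^2e^{-\ell})$.

Suppose for now that $x(1)=aU+d(0)$, with $U$ uniform on $[-\frac12,\frac12]$ and independent of $d$. A \emph{cut} at time $k\ge1$ sends the sign of $x(k)$ minus its conditional mean given the bits sent so far. The times of the cuts are drawn from $S$. After the cuts at time $k$, if any, the decoder applies $u(k)=-a\hat x(k)$, where $\hat x(k)$ is the updated conditional mean. All conditional densities remain log-concave. By Lemma~\ref{lem:sign}, each cut at least halves the mean-square error.

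\emph{Step 1: $p\ge4/5$.} Write $p=n+\theta$, with $n$ an integer and $\theta\in[0,1)$. At each time, independently, make $n+1$ cuts with probability $\theta$ and $n$ cuts otherwise. Then
\[
\E x(k+1)^2\le a^22^{-n}(1-\theta/2)\,\E x(k)^2+1 .
\]
Hence $\limsup_k\E x(k)^2\le D$ provided that $2^{-n}(1-\theta/2)\le e^{-\ell}$, that is,
\[
\theta+\tfrac\pi2\ln(1-\theta/2)\le n\big(\tfrac\pi2\ln2-1\big).
\]
The left-hand side is at most $(1-\frac\pi4)\theta-\frac\pi{16}\theta^2<0.06$, while $\frac\pi2\ln2-1>0.08$. This settles $n\ge1$. The left-hand side is also concave, zero at $\theta=0$ and negative at $\theta=4/5$. This settles $n=0$.

\emph{Step 2: $p<4/5$.} Let $T=1/p>5/4$. Make single cuts, separated by independent gaps $N\in\{\lfloor T\rfloor,\lfloor T\rfloor+1\}$ of mean $T$. Put
\[
\alpha=\E a^{2N},\qquad g=\E\sum_{i<N}a^{2i}.
\]
Let $r_j$ be the mean-square error just after the $j$th cut, with $r_0=\E U^2$. Just before the next cut, the mean-square error is $\alpha r_j+g$. Lemmas~\ref{lem:sign} and~\ref{lem:mixed}, applied given the past bits and the gap, yield
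\[
r_{j+1}\le\tfrac12(\alpha r_j+g),\qquad
r_{j+1}\le\alpha r_j+g-\tfrac2\pi(g+0.465\,\alpha r_j).
\]
The first bound is a contraction, since $\alpha<2$ by Appendix~\ref{ap:ineq}. The second is a contraction when $|a|<1$. Thus $\limsup_jr_j\le r$, where $r$ is the fixed point of either one. With $\Gamma\triangleq g-(1-\alpha)r$, the fixed-point equations read $r=\varrho\Gamma$, where
\begin{equation}\label{eq:varrho}
\varrho=1\qquad\text{or, if }|a|<1,\qquad\varrho=\frac{\pi/2-1}{1-0.535\,\alpha}.
\end{equation}
In particular $\Gamma>0$.

The expected sum of $x(k)^2$ over the gap that follows cut $j$ is $C(r_j)$, where
\[
C(r)=\E\sum_{i=1}^N\Big(a^{2i}r+\sum_{l<i}a^{2l}\Big).
\]
We claim that $\bar D\triangleq C(r)/T\le D$ for one of the choices in \eqref{eq:varrho}. If $|a|\ne1$, then $g=(1-\alpha)/(1-a^2)$ and $\bar D=(1-a^2\Gamma/T)/(1-a^2)$. Substituting in \eqref{eq:gamma} gives
\[
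\frac1{\gamma'(\bar D)}=\frac{T/\Gamma-1}{1-a^2}=T\Big(\varrho+\frac1{1-\alpha}\Big)-\frac1{1-a^2}.
\]
The claim is therefore equivalent to
\begin{equation}\label{eq:key}
T\Big(\varrho+\frac1{1-\alpha}\Big)-\frac1{1-a^2}\le\frac1{e^\ell-1},
\end{equation}
which is proved in Appendix~\ref{ap:ineq}. For $|a|=1$, the claim follows by continuity on letting $|a|\downarrow1$, with $\ell$ fixed and $\varrho=1$.

\emph{Step 3: stationarity.} Group the samples of Step 1, or the gaps of Step 2, into blocks of $K$. At the last instant of each block, replace the cuts by a subtractively dithered quantization of $x(k)$ with unit step, and use the result as $\hat x(k)$. Encode the integer $n$ so produced with at most $2|n|+1$ bits. The expected length of this word is bounded uniformly in $K$.

The quantization error is uniform on $[-\frac12,\frac12]$ and independent of everything that precedes the dither \cite{zamfed}. It serves as $U$ for the next block, which ignores all earlier words. The triples formed by the initial error, the disturbances and the schedule of successive blocks are then independent and identically distributed. The signals in a block are a fixed function of its triple and the next one.

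Draw the first quantization time so that the block boundaries form a stationary renewal sequence, and leave the loop open until then. After a bounded transient, $(x,u,d)$ is stationary. Its variance and rate are the expected totals over a block divided by the expected block length. As $K\to\infty$, the rate tends to $p$ and the variance has upper limit at most $D$. Thus $\Rr(D')\le\pi\ln2\,\Lb(D)$ for all $D'>D$. The theorem follows from the continuity of \eqref{eq:gamma}.
\end{IEEEproof}

Theorems~\ref{th:lower} and~\ref{th:first} together give the following exact result.

\begin{corollary}\label{cor:exact}
Under Assumptions~\ref{as:plant} and~\ref{as:code}, every plant \eqref{eq:first} with $0<|a|<1$ satisfies
\[
\sup_{1<D<D_0}\frac{\Rr(D)}{\Lb(D)}=\lim_{D\uparrow D_0}\frac{\Rr(D)}{\Lb(D)}=\pi\ln2,
\qquad
\lim_{D\uparrow D_0}\frac{\Rr(D)}{D_0-D}=\frac{\pi(1-a^2)^2}{2a^2}.
\]
\end{corollary}

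\section{A Numerical Example}\label{sec:example}
Take the plant \eqref{eq:first} with $a=0.999$. Its time constant is about $1000$ samples, and $D_0\approx500.25$. Table~\ref{tab:example} evaluates the bounds from their formulas. The upper bound in \eqref{eq:old} exceeds $12\,500$ bits per $10^4$ samples in every row.

\begin{table}[h]
\centering
\caption{Bounds on $\Rr(D)$ for $a=0.999$, in bits per $10^4$ samples. Lower bounds are rounded down and upper bounds up.}\label{tab:example}
\begin{tabular}{c|cc|c}
$D$&$\Lb(D)$&Theorem~\ref{th:lower}&Theorem~\ref{th:first}\\
&(lower)&(lower)&(upper)\\\hline
$475$&$0.76$&$1.58$&$1.68$\\
$400$&$3.62$&$6.30$&$7.89$\\
$300$&$9.65$&$12.59$&$21.02$\\
$100$&$58.06$&$25.17$&$126.44$
\end{tabular}
\end{table}

At $D=475$, the two sides of \eqref{eq:old} differ by a factor of more than $16\,000$, whereas the new bounds differ by less than $6\%$. At $D=100$, $\Lb(D)$ is the better lower bound, and $\Rr(D)$ is still determined within the factor $\pi\ln2$.

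\section{Conclusions}\label{sec:concl}
We have compared the minimal average data rate with the SNR-based lower bound of \cite{silva} in multiplicative terms. The results concern Gaussian SISO plants and conditionally prefix-free coders that share side information and may stay silent. The ratio never exceeds $4\ln2$, and no uniform guarantee better than $\pi\ln2$ is possible. The latter constant is exact for the first-order plants \eqref{eq:first}. It is also exact, in proportion, for stable plants of any order, when at most $8/(3\pi)$ of the promised variance reduction is required.

It remains open whether $\pi\ln2$ suffices for full performance in plants of every order. Finite-memory versions of the schemes in Theorems~\ref{th:upper} and~\ref{th:stable} would also be of interest.

\appendices
\section{The Minimal SNR for First-Order Plants}\label{ap:snr}
Consider an internally stable loop \eqref{eq:aux} around \eqref{eq:first}, with SNR $\gamma$ and $\sigma_e^2\le D$. Let $\Sigma_k=\Var(x(k)|w^{k-1})$. Gaussian conditioning and the Cauchy--Schwarz inequality give
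\[
\Sigma_{k+1}\ge\frac{a^2\Sigma_k}{1+\Var v(k)/\sigma_q^2}+1 .
\]
Since $\liminf_k\Sigma_k\le D$, it follows that $a^2/(1+\gamma)\le1-1/D$.

Conversely, suppose that $\gamma\triangleq a^2D/(D-1)-1>0$. The choice $v=y$, $u=-a\gamma w/(1+\gamma)$, $\sigma_q^2=D/\gamma$ has the stable pole $a/(1+\gamma)$, variance $D$ and SNR $\gamma$. If instead $a^2D/(D-1)\le1$, then $|a|<1$ and $D\ge D_0$, so the open loop suffices. This proves \eqref{eq:gamma}.

\section{An Auxiliary Inequality}\label{ap:ineq}
We prove that $\alpha<2$ and that \eqref{eq:key} holds for one of the values in \eqref{eq:varrho}. Recall that $T>5/4$, $\ell=2/(\pi T)<0.51$ and $a^2<e^\ell$. If $|a|\le1$, then $\alpha\le1$. Assume from now on that $|a|\ne1$.

Put $\eta=-\ln a^2$ and $\omega=-\ln\alpha$, so that $e^{-\omega}=\E e^{-\eta N}$. Since $N$ lies in an interval of unit length, Jensen's inequality and Hoeffding's lemma \cite{hoeffding} give
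\begin{equation}\label{eq:hoeffding}
0\le T\eta-\omega\le\eta^2/8 .
\end{equation}
Let $h(t)=\frac12\coth\frac t2-\frac1t$. This function is odd and increasing, and $t/12-t^3/720\le h(t)\le t/12$ for $t\ge0$. In particular, $h(\ell)/T\ge0.052/T^2$. Since $1/(1-e^{-t})=\frac12+\frac1t+h(t)$, inequality \eqref{eq:key} is equivalent to
\begin{equation}\label{eq:key2}
\varrho+1-\frac\pi2\ \le\ A\triangleq\frac12-h(\omega)-\Big(\frac1\omega-\frac1{T\eta}\Big)+\frac{h(\eta)+h(\ell)}T .
\end{equation}
For $\varrho=1$, the left-hand side is $2-\pi/2<0.43$. For the second value in \eqref{eq:varrho}, it is
\[
\kappa(\omega)\triangleq\frac{0.535\,(\pi/2-1)}{e^\omega-0.535},
\]
which is convex for $\omega\ge0$.

\emph{Case 1: $|a|>1$.} Here $-\ell<\eta<0$ and $\omega\le T\eta<\eta$. By \eqref{eq:hoeffding}, $|\omega|\le2/\pi+\ell^2/8<\ln2$, so $\alpha<2$. Also $h(\eta)/T\ge h(\omega)$, and \eqref{eq:hoeffding} gives $\frac1\omega-\frac1{T\eta}\le1/(8T^2)$. Hence $A\ge\frac12-0.073/T^2>0.45$, and \eqref{eq:key2} holds with $\varrho=1$.

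\emph{Case 2: $|a|<1$ and $\omega\le2$.} Since $N\ge1$, we have $0<\eta\le\omega$. By \eqref{eq:hoeffding}, $\omega\ge T\eta(1-\omega/10)$, and so
\[
\frac1\omega-\frac1{T\eta}\le\frac1{8T^2(1-\omega/10)}\le\frac{1+\omega/8}{8T^2}.
\]
Dropping $h(\eta)\ge0$, we find
\[
A\ge\frac12-\frac\omega{12}-\frac{0.073+\omega/64}{T^2}\ge0.453-0.094\,\omega .
\]
For $\omega\le0.24$ this exceeds $0.43$, and $\varrho=1$ works. On $[0.24,2]$, the convex function $\kappa$ lies below the line $0.453-0.094\,\omega$, because $\kappa(0.24)<0.42$ and $\kappa(2)<0.05$. There the second value of $\varrho$ works.

\emph{Case 3: $|a|<1$ and $\omega>2$.} Now $\omega\ge\lfloor T\rfloor\eta\ge T\eta/2$ and $e^\omega-1\ge3\omega$. Therefore
\[
A\ge\frac1{T\eta}-\frac1{e^\omega-1}\ge\frac1{2\omega}-\frac1{e^\omega-1}\ge\frac1{2(e^\omega-1)}\ge\kappa(\omega),
\]
which completes the proof.

\end{document}
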